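# Determinantal Point Processes Make Spline Quadrature Unbiased, Rate-Optimal and Asymptotically Normal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanuel, Schreurs and Suykens showed that interpolation on a partial-projection Determinantal Point Process (DPP) returns a smoothing spline on average. The parametric component escapes this regularization, so summing the interpolator gives an unbiased estimate of the total of the responses. We study the fluctuations of this estimate. For every kernel, we derive an exact Stein identity, which gives an unbiased variance estimator computed from the same sample. For thin-plate splines of order $m$ on a $C^1$ domain of $\mathbb R^d$, we determine the variance up to a constant factor for every response vector. With $N$ expected evaluations, the root mean square error has the optimal Monte Carlo order $N^{-1/2-s/d}$ for smoothness $0<s\le m$. For $d\ge2$, we also prove a quantitative central limit theorem, which yields asymptotically exact confidence intervals from a single sample.

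## 1. Introduction

A classical way to estimate a sum or an integral from a few expensive evaluations is to sum an interpolator. This is known as block kriging, spline quadrature or Bayes–Sard cubature [16]. Its error bars come from a model of the responses. Monte Carlo methods are unbiased and have error bars without any such model, but in their basic form they ignore smoothness. We show that a determinantal design gives spline quadrature the advantages of both approaches, with its weights unchanged.

**Sampling with an extended $L$-ensemble.** Let $\mathcal X$ be a set of $n$ sites with fixed responses $\mathbf y\in\mathbb R^n$. Let $V\in\mathbb R^{n\times p}$ have full column rank, with $\mathbf 1_n$ in its column space. Let $K$ be symmetric, and positive definite on $\ker V^\top$. For $\lambda>0$, the extended $L$-ensemble $\mathcal C\sim DPP(K/\lambda,V)$ of [5] has law
$$
\Pr(\mathcal C)\propto\lambda^{-|\mathcal C|}D(\mathcal C),\qquad D(\mathcal C)=(-1)^p\det M_{\mathcal C},\qquad M_{\mathcal C}=\begin{pmatrix}K_{\mathcal C\mathcal C}&V_{\mathcal C}\\V_{\mathcal C}^\top&0\end{pmatrix}.
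$$
Its marginal kernel is $P=\mathbb P_V+\widetilde K(\widetilde K+\lambda\mathbb I)^{-1}$, where $\mathbb P_V$ projects onto the columns of $V$ and $\widetilde K=\mathbb P_{V^\perp}K\mathbb P_{V^\perp}$. We write $\pi_x=P_{xx}$ for the inclusion probabilities and $N=\operatorname{Tr}P$ for the expected sample size.

**The component which is not regularized.** Let $\hat f_{\mathcal C}$ be the semi-parametric interpolator of $\mathbf y$ on $\mathcal C$. By [12], its expected value on $\mathcal X$ is the penalized least-squares fit $P\mathbf y$. Define
$$
T=\sum_{x\in\mathcal X}y_x,\qquad \hat T=\sum_{x\in\mathcal X}\hat f_{\mathcal C}(x),\qquad \mathbf e=\mathbf y-P\mathbf y .
$$
Since $P\mathbf 1_n=\mathbf 1_n$, it follows at once that $\mathbb E\hat T=T$ for every $\mathbf y$.

### 1.1. Contributions

This observation raises the following question.

> *Is $\hat T$ a good Monte Carlo estimator, and can its error be assessed from the one sample that was drawn?*

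**An exact Stein identity.** Theorem 3.1 expresses the covariance of $\hat T$ with any statistic through the coefficients of the interpolator. It provides an unbiased estimator $\hat v$ of $\operatorname{Var}\hat T$, for every kernel and every $\mathbf y$.

**The variance for every response.** For thin-plate splines on quasi-uniform sites, Theorem 4.1 states that
$$
\sum_x\frac{e_x^2}{\pi_x}\ \le\ \operatorname{Var}\hat T\ \le\ C\sum_x\frac{e_x^2}{\pi_x}.
$$
Thus $\hat T$ has the variance, up to constants, of importance sampling with the smoothing spline of all $n$ responses as a control variate. Yet it reads only $N$ responses on average.

**Confidence intervals.** Theorem 4.3 shows that $(\hat T-T)/\sqrt{\hat v}$ is asymptotically standard normal when $d\ge2$ and $\mathbf e$ satisfies a Lyapunov condition.

### 1.2. Related work

Removing a bias by sampling proportionally to a denominator goes back to Midzuno [20]. Conditioned on $|\mathcal C|=p$, our estimator is that of Ermakov and Zolotukhin [11, 13]. For $K=\mathbb I$, it is least squares under volume sampling [9]. Horvitz–Thompson estimators under determinantal designs are studied in [18].

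The closest work on quadrature is that of Belhadji, Bardenet and Chainais [6], who sample proportionally to $\det K_{\mathcal C\mathcal C}$. They compute the bias and, for Sobolev kernels of order $m$, bound the mean squared error by $O(N^{-2m/d})$. The corresponding error rate is also known for independent nodes [19]. Our mean squared error for a fixed integrand is smaller by a factor $N$.

Central limit theorems for determinantal quadrature are known with variance $N^{-1-1/d}$ [4] and, on complex manifolds of real dimension $d$, with variance $N^{-1-2/d}$ [17]. Wavelet DPPs attain the optimal rate for $0<s\le1$ [14]. Stratified rules attain it at higher orders [8], so the rate itself is not new. To our knowledge, it has not been proved for spline quadrature, and neither the unbiased variance estimator nor the central limit theorem has appeared.

Our proofs borrow several tools. The insertion formula (2.3) is a Georgii–Nguyen–Zessin identity [21], and such identities are combined with Stein's method in [23]. We use the spectral gap theorem of [2]. Decay estimates for splines at quasi-uniform nodes originate with Matveev, see [15]. We obtain a version for random nodes, valid up to the boundary, by the compactness method of [3].

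### 1.3. Organization of the paper

Section 2 collects interpolation formulae. Section 3 gives the identities valid for all kernels, and Section 4 treats thin-plate splines. The technical proofs are in the Appendix.

### 1.4. Notations

Vectors and matrices are indexed by sites. We abbreviate $\mathcal C\cup\{z\}$ and $\mathcal C\setminus\{z\}$ to $\mathcal C+z$ and $\mathcal C-z$. The open ball of center $x$ and radius $t$ is $B(x,t)$. The symbols $\lesssim$ and $\asymp$, and the positive constants $c$ and $C$, depend only on $m$, $\Omega$ and $\Lambda$ from Section 4, and on any fixed exponents involved.

## 2. Interpolators and definitions

A set $\mathcal C$ is *unisolvent* if $V_{\mathcal C}$ has rank $p$. This is equivalent to $D(\mathcal C)>0$. For such a set, let $\mathbf m_x=(K_{x\mathcal C},V_x)^\top$ and define
$$
\begin{pmatrix}\boldsymbol\alpha\\\boldsymbol\beta\end{pmatrix}=M_{\mathcal C}^{-1}\begin{pmatrix}\mathbf y_{\mathcal C}\\\mathbf 0\end{pmatrix},\qquad
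\hat f_{\mathcal C}(x)=\mathbf m_x^\top\begin{pmatrix}\boldsymbol\alpha\\\boldsymbol\beta\end{pmatrix},\qquad
k_{\mathcal C}(x,z)=K_{xz}-\mathbf m_x^\top M_{\mathcal C}^{-1}\mathbf m_z .
$$
The entries $\alpha_{\mathcal C}(z)$ of $\boldsymbol\alpha$ sum to zero, because $V_{\mathcal C}^\top\boldsymbol\alpha=0$. We write $r_{\mathcal C}(x)=y_x-\hat f_{\mathcal C}(x)$ for the residual and $\sigma_{\mathcal C}(x)^2=k_{\mathcal C}(x,x)$ for the kriging variance. The quadrature weights are defined by $\hat T=\sum_{z\in\mathcal C}w_{\mathcal C}(z)y_z$.

For $z\notin\mathcal C$, Schur complements give
$$
D(\mathcal C+z)=D(\mathcal C)\sigma_{\mathcal C}(z)^2,\qquad
\alpha_{\mathcal C+z}(z)=\frac{r_{\mathcal C}(z)}{\sigma_{\mathcal C}(z)^2},\tag{2.1}
$$
$$
r_{\mathcal C+z}=r_{\mathcal C}-\frac{k_{\mathcal C}(\cdot,z)\,r_{\mathcal C}(z)}{\sigma_{\mathcal C}(z)^2},\qquad
k_{\mathcal C+z}=k_{\mathcal C}-\frac{k_{\mathcal C}(\cdot,z)\,k_{\mathcal C}(z,\cdot)}{\sigma_{\mathcal C}(z)^2}.\tag{2.2}
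$$
Hence the Lagrange function of $z$ in $\mathcal C+z$ is $k_{\mathcal C}(\cdot,z)/\sigma_{\mathcal C}(z)^2$, and inserting $z$ increases $\hat T$ by $w_{\mathcal C+z}(z)r_{\mathcal C}(z)$.

**Definition 2.1 (removable site).** A site $z\in\mathcal C$ is *removable* if $\mathcal C-z$ is unisolvent. Sums restricted to removable sites are written $\sum'$.

If $z$ is not removable, some vector in the column space of $V_{\mathcal C}$ is supported exactly at $z$, and therefore $\alpha_{\mathcal C}(z)=0$. By (2.1), every function $\Psi$ satisfies the *insertion formula*
$$
\mathbb E{\sum_{z\in\mathcal C}}'\Psi(\mathcal C-z,z)=\frac1\lambda\,\mathbb E\sum_{z\notin\mathcal C}\sigma_{\mathcal C}(z)^2\,\Psi(\mathcal C,z).\tag{2.3}
$$

## 3. Exact identities for the estimated total

**Theorem 3.1 (Stein identity).** *Let $\mathcal C\sim DPP(K/\lambda,V)$. For every real function $\Phi$ on subsets of $\mathcal X$,*
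$$
\mathbb E\big[(\hat T-T)\Phi(\mathcal C)\big]=\lambda\,\mathbb E{\sum_{z\in\mathcal C}}'\alpha_{\mathcal C}(z)\big(\Phi(\mathcal C)-\Phi(\mathcal C-z)\big).
$$

*Proof.* We have $\hat T-T=-\sum_{z\notin\mathcal C}r_{\mathcal C}(z)$. Thus (2.1) and (2.3) give
$$
\mathbb E\big[(\hat T-T)\Phi(\mathcal C)\big]=-\lambda\,\mathbb E{\sum_{z\in\mathcal C}}'\alpha_{\mathcal C}(z)\Phi(\mathcal C-z).\tag{3.1}
$$
It remains to use $\sum'\alpha_{\mathcal C}(z)=0$. ∎

The last step is where the parametric component enters.

**Corollary 3.2 (mean and variance).** *For every $\mathbf y$, the following hold.*

1. *$\hat T$ is unbiased, also conditionally on $|\mathcal C|$.*
2. *The statistic*
$$
\hat v=\lambda{\sum_{z\in\mathcal C}}'w_{\mathcal C}(z)\,\alpha_{\mathcal C}(z)\,r_{\mathcal C-z}(z)
$$
*satisfies $\mathbb E\hat v=\operatorname{Var}\hat T$.*
3. *$\operatorname{Var}\hat T\ge\sum_xe_x^2/\pi_x$.*

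*Proof.* For the first claim, take $\Phi$ depending only on $|\mathcal C|$. For the second, take $\Phi=\hat T$.

For the third, extend $\boldsymbol\alpha$ by zero outside $\mathcal C$. By (2.3), $\lambda\mathbb E\boldsymbol\alpha=\mathbb Er_{\mathcal C}=\mathbf y-K\mathbb E\boldsymbol\alpha-V\mathbb E\boldsymbol\beta$. Together with $V^\top\mathbb E\boldsymbol\alpha=0$, this gives $\lambda\mathbb E\boldsymbol\alpha=\mathbf e$, which is the implicit regularization of [12]. Hence $\Phi=\sum_{z\in\mathcal C}\phi_z$ has covariance $\mathbf e^\top\boldsymbol\phi$ with $\hat T$. By the Schur product theorem,
$$
\operatorname{Var}\Phi=\sum_x\pi_x\phi_x^2-\sum_{x,z}P_{xz}^2\phi_x\phi_z\le\sum_x\pi_x\phi_x^2 .
$$
Apply the Cauchy–Schwarz inequality with $\phi_x=e_x/\pi_x$. ∎

Since $r_{\mathcal C-z}(z)=\alpha_{\mathcal C}(z)/(M_{\mathcal C}^{-1})_{zz}$, computing $\hat v$ requires no further response and no refitting.

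### 3.1. Interlude: the determinant is the only unbiased weight

Suppose that samples of size $k$ are drawn with probabilities proportional to fixed weights $\omega(\mathcal C)$, whichever subpopulation is surveyed. Requiring unbiasedness then determines the weights.

**Proposition 3.3 (characterization).** *Assume that any $p$ rows of $V$ are independent, and let $p\le k<n$. A weight $\omega$ on $k$-subsets satisfies*
$$
\sum_{\mathcal C\subset\mathcal U,\ |\mathcal C|=k}\omega(\mathcal C)\sum_{x\in\mathcal U}u_x\,r_{\mathcal C}(x)=0
$$
*for all $(k+1)$-subsets $\mathcal U$, all $\mathbf y$ and all $\mathbf u$ in the column space of $V$ if and only if $\omega$ is proportional to $D$.*

*Proof.* Put $\varphi=\omega/D$. By (2.1), the condition says that $\sum_{z\in\mathcal U}\varphi(\mathcal U-z)u_z\alpha_z=0$ for all $\boldsymbol\alpha\in\ker V_{\mathcal U}^\top$. This holds when $\varphi$ is constant.

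Conversely, fix $x\ne z$ in $\mathcal U$, and $p-1$ other sites of $\mathcal U$. Choose $\boldsymbol\alpha\ne0$ supported on these $p+1$ sites, and $\mathbf u\neq0$ vanishing on the other $p-1$. The assumption on $V$ gives $u_x\alpha_x=-u_z\alpha_z\ne0$, so $\varphi(\mathcal U-x)=\varphi(\mathcal U-z)$. Any two $k$-subsets are connected by such exchanges. ∎

## 4. Case study: thin-plate splines

Let $m>d/2$ be an integer and $J(f)=\int_{\mathbb R^d}|\nabla^mf|^2$. The columns of $V$ are the polynomials of degree less than $m$, and $K$ is the thin-plate kernel, normalized as a fundamental solution of $(-\Delta)^m$. With $\lambda=n\gamma$, the vector $P\mathbf y$ lists the values of the minimizer $\hat f_\gamma$ of
$$
\frac1n\sum_x\big(y_x-f(x)\big)^2+\gamma J(f).\tag{4.1}
$$

From now on we make three assumptions.

- The domain $\Omega\subset\mathbb R^d$ has diameter one and a $C^1$ boundary. It is an interval if $d=1$.
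- The sites lie in $\overline\Omega$ at mutual distances at least $\Lambda^{-1}n^{-1/d}$, and every point of $\Omega$ is within $\Lambda n^{-1/d}$ of a site.
- We have $\gamma=h^{2m}$ with $n^{-1/d}\le h\le1$.

Then $N\asymp h^{-d}$ and $\pi_x\asymp N/n$, by Lemma A.3.

### 4.1. Order of the variance

**Theorem 4.1 (variance for every response).** *For all $\mathbf y\in\mathbb R^n$,*
$$
\sum_x\frac{e_x^2}{\pi_x}\le\operatorname{Var}\hat T\le C\sum_x\frac{e_x^2}{\pi_x}.
$$
*In particular, $\operatorname{Var}(\hat T/n)\asymp\|\mathbf e\|_2^2/(nN)$.*

The lower bound is in Corollary 3.2. The upper bound is proved in Section A.5.

**Corollary 4.2 (rates).** *If $y_x=f(x)$, then $\operatorname{Var}(\hat T/n)\lesssim N^{-1-2m/d}J(f)$.*

*Moreover, let $0<s\le m$, and take $\mathcal X=\Omega\cap\eta(\mathbb Z^d+U)$ with $U$ uniform on $[0,1]^d$. If $\eta$ is small enough in terms of $h$ and $s$, then for all $f\in H^s(\mathbb R^d)$,*
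$$
\mathbb E[\eta^d\hat T]=\int_\Omega f,\qquad\operatorname{Var}(\eta^d\hat T)\lesssim h^{d+2s}\|f\|_{H^s}^2\asymp N^{-1-2s/d}\|f\|_{H^s}^2 .
$$

*Proof.* The quantity $\|\mathbf e\|_2^2/n$ is at most the value of (4.1) at any function $g$. Taking $g=f$ proves the first claim.

For the second, unbiasedness follows by conditioning on $U$. Let $g$ be the truncation of $f$ to frequencies at most $1/h$. Then
$$
\mathbb E\operatorname{Var}(\eta^d\hat T\mid U)\lesssim h^d\big(\|f-g\|_{L^2}^2+h^{2m}J(g)\big)\lesssim h^{d+2s}\|f\|_{H^s}^2 .
$$
The remaining term is $\operatorname{Var}(\eta^dT)$. It is $O(\|f\|_{L^2(\Omega)}^2)$ uniformly in $\eta$, and it tends to zero with $\eta$ when $f$ is continuous. Hence it tends to zero uniformly on the unit ball of $H^s$, whose restriction to $\Omega$ is compact in $L^2(\Omega)$. ∎

For integer $s$, Bakhvalov's lower bound shows that no randomized method with $N$ evaluations has a better order on the unit ball of $H^s$ [22].

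### 4.2. Central limit theorem

For $\mathbf e\ne0$, define the Lyapunov ratio
$$
\mathcal L=N^{-1/8}\,\frac{\frac1n\sum_x|e_x|^{9/4}}{\big(\frac1n\sum_xe_x^2\big)^{9/8}} .
$$

**Theorem 4.3 (normal approximation).** *Let $d\ge2$, and let $d_W$ be the 1-Wasserstein distance. For all $\mathbf y$ with $\mathbf e\ne0$ and all $0<t\le1$,*
$$
d_W\Big(\frac{\hat T-T}{\sqrt{\operatorname{Var}\hat T}},\,\mathcal N(0,1)\Big)\lesssim\mathcal L^{8/9},\qquad
\Pr\Big(\Big|\frac{\hat v}{\operatorname{Var}\hat T}-1\Big|>t\Big)\lesssim\frac{\mathcal L^{8/9}}t .
$$
*Consequently, if $\mathcal L\to0$ along a sequence of problems, then $\Pr(\hat v>0)\to1$ and $(\hat T-T)/\sqrt{\hat v}$ converges in law to $\mathcal N(0,1)$.*

The proof is in Section A.6. The condition $\mathcal L\to0$ holds whenever the largest squared residual is $o(N)$ times the mean squared residual.

**Example 4.4 (typical responses of the kriging model).** Draw $\mathbf y$ once, with $\mathbb P_{V^\perp}\mathbf y\sim\mathcal N(0,\widetilde K)$, and let $N\to\infty$. Then $\mathbf e\sim\mathcal N(0,\lambda(P-P^2))$, so $\mathbb E|e_x|^{9/4}\lesssim(\lambda N/n)^{9/8}$.

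Comparing eigenvalues gives $N(\lambda)-N(A\lambda)\le A\operatorname{Tr}(P-P^2)$ for $A\ge1$. For a large constant $A$, this shows $\operatorname{Tr}(P-P^2)\asymp N$. Thus $\|\mathbf e\|_2^2$ has mean of order $\lambda N$ and variance at most $2\lambda^2N$. It follows that $\mathcal L=O(N^{-1/8})$ in probability. For such responses, the confidence interval for $T/n$ has length of order $N^{-m/d}$.

## 5. Discussion and conclusion

The smoothing spline which describes the mean of the determinantal interpolator also governs the fluctuations of its total. Its residuals determine the order of the variance and give a criterion for normality.

The constants are not explicit, and the exponents in Theorem 4.3 are not optimized. The estimator $\hat v$ is not guaranteed to be positive in small samples. We do not treat domains with corners, nor the central limit theorem for $d=1$. The savings concern evaluations of the response, and the cost of drawing the DPP is unchanged.

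## Appendix

### A.1. Useful results

**Lemma A.1 (Poincaré inequality).** *Let $1\le q\le2$. Every function $F$ on subsets of $\mathcal X$ satisfies*
$$
\mathbb E|F-\mathbb EF|^q\le32\,\mathbb E\sum_{z\in\mathcal C}|F(\mathcal C)-F(\mathcal C-z)|^q .
$$

*Proof.* The matrix
$$
\begin{pmatrix}P&\sqrt{P-P^2}\\\sqrt{P-P^2}&\mathbb I-P\end{pmatrix}
$$
is a projector of rank $n$. Its DPP $\mathcal C'$ has $n$ points, and $\mathcal C'\cap\mathcal X$ has the law of $\mathcal C$. By [2, Theorem 1.1 and Section 1.3], the chain that deletes a uniform point $z$ of $\mathcal C'$ and resamples it given the others has spectral gap at least $1/n$. Hence
$$
\operatorname{Var}F\le n\,\mathbb E\operatorname{Var}(F\mid\mathcal C'-z)\le\mathbb E\sum_{z\in\mathcal C}\big(F(\mathcal C)-F(\mathcal C-z)\big)^2 .
$$
Now subtract a median from $F$ and apply this to $G=\operatorname{sign}(F)|F|^{q/2}$. Zero is a median of $G$, so $\mathbb E|F|^q=\mathbb EG^2\le2\operatorname{Var}G$. Finally, $|G(\mathcal C)-G(\mathcal C-z)|^2\le4|F(\mathcal C)-F(\mathcal C-z)|^q$ and $\mathbb E|F-\mathbb EF|^q\le4\mathbb E|F|^q$. ∎

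**Lemma A.2 (Stein's bound [7, Lemma 2.4]).** *The distance $d_W(W,\mathcal N(0,1))$ is at most the supremum of $|\mathbb E[\phi'(W)-W\phi(W)]|$ over functions with $|\phi|,|\phi'|,|\phi''|\le2$.*

We also use the variational theory of splines [10]. Let $\langle\cdot,\cdot\rangle$ be the bilinear form of $J$, and let $\mathcal H_{\mathcal C}=\{v:J(v)<\infty,\ v|_{\mathcal C}=0\}$. For unisolvent $\mathcal C$, this is a Hilbert space with reproducing kernel $k_{\mathcal C}$. The function $\hat f_{\mathcal C}$ minimizes $J$ among interpolators, so it is orthogonal to $\mathcal H_{\mathcal C}$.

### A.2. Lemmata related to the sample

**Change of units.** Dilate space by $L=1/h$, keeping the names $\Omega$ and $\mathcal X$. Put $\tau=1/(nh^d)\le1$, and let $\nu$ give mass $\tau$ to each site. The objective (4.1) becomes a multiple of $\int(y-f)^2d\nu+J(f)$. Thus $\lambda$ becomes $1/\tau$, while $P$, $\hat T$ and $\hat v$ are unchanged. We set
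$$
W=\tau(\hat T-T)=-\int r_{\mathcal C}\,d\nu,\qquad\|e\|^2=\int e^2d\nu .
$$
The right side of (2.3) is now $\mathbb E\int\sigma_{\mathcal C}(z)^2\Psi(\mathcal C,z)\,d\nu(z)$. Inserted sites always range over the complement of $\mathcal C$.

For $x\in\overline\Omega$ and $t\le L$, the set $B(x,t)\cap\Omega$ contains a ball of radius $ct$. Hence $\nu(B(x,t))\asymp t^d$ for $C\tau^{1/d}\le t\le L$, and the upper bound holds for all $t\ge\tau^{1/d}$. By separation, every site $x$ satisfies
$$
\int_{0<|z-x|<1}|z-x|^{-a}\,d\nu(z)\lesssim1\qquad(0\le a<d).\tag{A.1}
$$

**Lemma A.3 (density of the sample).** *We have $\pi_x\asymp\tau$. Moreover, for $z\in\overline\Omega$ and $\phi\ge0$,*
$$
\Pr\big(\operatorname{dist}(z,\mathcal C)\ge t\big)\lesssim e^{-ct},\qquad
\mathbb E\prod_{x\in\mathcal C}(1+\phi_x)\le\exp\Big(C\int\phi\,d\nu\Big).\tag{A.2}
$$

*Proof.* The quadratic form of $P^{-1}$ at $\mathbf g$ is $\|\mathbf g\|_2^2+\lambda J(g)$, where $g$ is the spline interpolating $\mathbf g$ on $\mathcal X$. Therefore
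$$
\frac{\pi_x}\tau=\sup_g\frac{g(x)^2}{\int g^2d\nu+J(g)} .
$$
A bump of radius one gives the lower bound.

The upper bound is trivial unless $\tau$ is small. On $B(x,1)$, the function $g$ is uniformly within $CJ(g)^{1/2}$ of a polynomial $Q$ of degree less than $m$. By equivalence of norms on polynomials, $|Q|\gtrsim|Q(x)|$ on some ball of radius $c$ inside $B(x,1)\cap\Omega$. For small $\tau$, this ball has measure $\gtrsim1$. So $g(x)^2\lesssim\int g^2d\nu+J(g)$.

The first bound in (A.2) follows from $\Pr(\mathcal C\cap\mathcal A=\emptyset)=\det(\mathbb I-P_{\mathcal A\mathcal A})\le\exp(-\operatorname{Tr}P_{\mathcal A\mathcal A})$. For the second, expand the product and use Hadamard's inequality $\det P_{\mathcal A\mathcal A}\le\prod_{x\in\mathcal A}\pi_x$. ∎

Let $\epsilon>0$ be the constant of Lemma A.5 below, and define
$$
R_x=1+\sup_{z\in\overline\Omega}\Big(\frac2\epsilon\operatorname{dist}(z,\mathcal C)-|z-x|\Big).
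$$
For $t\ge R_x$, every point of $\overline\Omega\cap B(x,t)$ is within $\epsilon t$ of $\mathcal C$. A union bound over a maximal 1-separated subset of $\overline\Omega$ gives $\Pr(R_x>t)\lesssim e^{-ct}$.

Let $G_j$ be the event that $L\ge2/\epsilon$ and every ball $B(z,\epsilon^2L/4)$ with $z\in\overline\Omega$ contains at least $j$ points of $\mathcal C$. These events are preserved by insertions, and one deletion takes $G_j$ into $G_{j-1}$. On $G_1$, we have $R_x\le\epsilon L$ for all $x$. If such a ball has at most four points, it contains an empty ball of radius $cL$ inside $\Omega$. The same union bound therefore gives $\Pr(G_5^c)\lesssim e^{-cL}$.

Let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. With $t=|x-z|$, define the symmetric kernel
$$
H(x,z)=(1+t)^{-d-1}+(1+t)^{-d+1/4}\,\mathbf 1\big\{\max(\delta(x),\delta(z))<\sqrt t\big\}.
$$
For $t\ge1$, the sites of $B(x,t)$ within $\sqrt t$ of the boundary are covered by $O(t^{(d-1)/2})$ balls of radius $\sqrt t$. Their measure is $O(t^{d-1/2})$. Summing over dyadic $t$ gives
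$$
\int H(x,z)\,d\nu(z)\lesssim1 .\tag{A.3}
$$

**Definition A.4 (tame variables).** A non-negative function $Z(\mathcal C)$, possibly indexed by sites, is *tame* if for all $j$ and $a$ we have $\mathbb E\,Z(\mathcal C\cup\mathcal A)^a\le C_{j,a}$ for every fixed set $\mathcal A$ of at most $j$ sites. The bound must be uniform in the indices, $\mathcal X$ and $h$.

Tameness is preserved by sums, products, insertions and integration against $H\,d\nu$. The variable $R_x$ is tame, since it decreases under insertions. By (A.2), so are
$$
S_x=\sum_{z\in\mathcal C}H(x,z)\qquad\text{and}\qquad L^a(1+|\mathcal C|)^a\,\mathbf 1_{G_5^c}\quad\text{for each fixed }a.
$$
Below, $Z$ denotes a tame variable which may change at each occurrence.

### A.3. Lemmata related to thin-plate splines

Write $J(v;B)=\int_B|\nabla^mv|^2$. Call $v\in\mathcal H_{\mathcal C}$ *stationary* in $B$ if it is orthogonal to all elements of $\mathcal H_{\mathcal C}$ with compact support in $B$.

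**Lemma A.5 (decay over one scale).** *There are constants $\epsilon>0$ and $0<\theta\le1/4$ with the following property. Let $B=B(x,t)$ with $x\in\overline\Omega$ and $t\le\epsilon L$. Suppose that every point of $\overline\Omega\cap B$ is within $\epsilon t$ of $\mathcal C$, and let $v\in\mathcal H_{\mathcal C}$.*

*(a) We have $\sum_{i\le m}t^{2i-2m}\|\nabla^iv\|_{L^2(B)}^2\lesssim J(v;B)$.*

*(b) If $v$ is stationary in $B$, then $J(v;B(x,\theta t))\le\theta^{d-1/4}J(v;B)$.*

*(c) If in addition $B\subset\Omega$, the exponent in (b) can be replaced by $4d+4$.*

*Proof.* For each claim, suppose that there are counterexamples $v_j$ with $\epsilon_j\to0$, and in (a) with constants tending to infinity. Rescale $B$ to the unit ball and normalize $\|v_j\|_{H^m(B)}=1$.

Along a subsequence, $v_j\to v$ weakly in $H^m(B)$, strongly in $H^{m-1}(B)$, and uniformly. As the boundary is $C^1$, we may also assume that the rescaled domains converge locally to a set $\mathbb H$. This set is either $\mathbb R^d$ or an open half-space whose closure contains the origin. The zeros of $v_j$ become dense in $\mathbb H\cap B$, so $v$ vanishes there.

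In case (a), $J(v_j;B)\to0$. Then $v$ is a polynomial of norm one which vanishes on an open set, a contradiction.

In cases (b) and (c), test functions supported in $B\setminus\overline{\mathbb H}$ eventually vanish on the sample. Thus $\Delta^mv=0$ in that set, with zero Dirichlet data on its flat boundary. The interior and flat-boundary estimates for the polyharmonic Dirichlet problem [1] give $|\nabla^mv|\le C$ on $B(0,1/2)$, uniformly in $\mathbb H$.

Take a smooth cutoff $0\le\chi\le1$, equal to one on $B(0,\theta)$ and supported in $B(0,2\theta)$. Stationarity gives $\langle v_j,\chi v_j\rangle=0$. Also $\langle v,\chi v\rangle=0$, because $\chi v$ is an $H^m$ limit of test functions in $B\setminus\overline{\mathbb H}$. Expand both identities by the Leibniz rule. The terms in which $\chi$ is differentiated converge, and hence
$$
\int\chi|\nabla^mv_j|^2\longrightarrow\int\chi|\nabla^mv|^2\le C_0\theta^d .
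$$
By (a), $J(v_j;B)\ge c_0$. Neither $C_0$ nor $c_0$ depends on $\theta$. Fixing $\theta$ with $C_0\theta^{1/4}<c_0$ gives a contradiction in case (b). In case (c), $v=0$ on $B$, so the limit is zero, which is again a contradiction. ∎

By (a), sets in $G_1$ are unisolvent. For sites outside $\mathcal C$, put
$$
\rho_{\mathcal C}(x,z)=\frac{k_{\mathcal C}(x,z)}{\sigma_{\mathcal C}(x)\sigma_{\mathcal C}(z)},\qquad
b_{\mathcal C}(x)=\int\rho_{\mathcal C}(x,z)\sigma_{\mathcal C}(z)\,d\nu(z).
$$
Then $\tau w_{\mathcal C+x}(x)=b_{\mathcal C}(x)/\sigma_{\mathcal C}(x)$, and
$$
W(\mathcal C+x)-W(\mathcal C)=\frac{b_{\mathcal C}(x)\,r_{\mathcal C}(x)}{\sigma_{\mathcal C}(x)} .\tag{A.4}
$$

**Lemma A.6 (screening).** *On $G_1$, we have $\sigma_{\mathcal C}(x)\lesssim R_x^m$ and*
$$
|\rho_{\mathcal C}(x,z)|\lesssim(R_xR_z)^{2d+2}H(x,z).
$$
*In particular, $\sigma_{\mathcal C}(x)\le Z$, $|b_{\mathcal C}(x)|\le Z$ and $|\rho_{\mathcal C}(x,z)|\le ZH(x,z)$.*

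*Proof.* Let $u_x=k_{\mathcal C}(\cdot,x)/\sigma_{\mathcal C}(x)$ and $B_x=B(x,R_x)$. Then $J(u_x)=1$, $u_x(x)=\sigma_{\mathcal C}(x)$ and $\rho_{\mathcal C}(x,z)=\langle u_x,u_z\rangle$. Lemma A.5(a) and the Sobolev embedding give the bound on $\sigma_{\mathcal C}(x)$.

Let $\chi$ be a standard cutoff for $B_x$ with $\chi(x)=1$. For $v\in\mathcal H_{\mathcal C}$, the reproducing property and Lemma A.5(a) give
$$
|\langle u_x,v\rangle|=|\langle u_x,\chi v\rangle|\lesssim J(v;B_x)^{1/2}.\tag{A.5}
$$

Put $t=|x-z|$. If $t\le4(R_xR_z)^2$, the claim follows from $|\rho_{\mathcal C}|\le1$. Otherwise, $R_x,R_z\le\sqrt t\le t/2$. Define
$$
\omega_x=\begin{cases}R_x^{4d+4}\,t^{-d+1/4}&\text{if }\delta(x)<\sqrt t,\\ R_x^{4d+4}\,t^{-2d-2}&\text{otherwise.}\end{cases}
$$
In the first case, iterate Lemma A.5(b) from radius $\min(t/2,\epsilon L)$ down to $R_x$. In the second, iterate Lemma A.5(c) from radius $\min(\sqrt t,\epsilon L)$. Every $v$ which is stationary in $B(x,t/2)$ then satisfies
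$$
J(v;B_x)\lesssim\omega_x\,J(v;B(x,t/2)).\tag{A.6}
$$

Let $F$ be a square-integrable tensor field supported in $B(z,t/2)$. Let $v\in\mathcal H_{\mathcal C}$ represent the functional $\phi\mapsto\int F\cdot\nabla^m\phi$. Then $J(v)\le\|F\|_{L^2}^2$, and $v$ is stationary in $B(x,t/2)$. By (A.5) and (A.6),
$$
\Big|\int F\cdot\nabla^mu_x\Big|=|\langle u_x,v\rangle|\lesssim\omega_x^{1/2}\|F\|_{L^2}.
$$
Hence $J(u_x;B(z,t/2))\lesssim\omega_x$. Since $u_x$ is stationary in $B(z,t/2)$, we can apply (A.5) and (A.6) at $z$. This gives $|\langle u_z,u_x\rangle|\lesssim\sqrt{\omega_x\omega_z}$, which proves the claim. ∎

We also need a lower bound on $\sigma_{\mathcal C}$. For a large constant $A$, set
$$
\Theta_x(\mathcal C)=\prod_{z\in\mathcal C,\ 0<|z-x|<1}\frac A{|z-x|},\qquad\psi(x,z)=A\max\big(1,|x-z|^{-1}\big).
$$
For $x\notin\mathcal C$, multiply a unit bump at $x$ by the affine functions $(\,\cdot-z)^\top(x-z)/|x-z|$, over $z\in\mathcal C\cap B(x,1)$. The product lies in $\mathcal H_{\mathcal C}$ and has value $\prod|x-z|$ at $x$. Each factor multiplies its $C^m$ norm by at most $A$. Together with (A.1) and (A.2), this gives
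$$
\frac1{\sigma_{\mathcal C}(x)}\lesssim\Theta_x(\mathcal C),\qquad\Theta_x(\mathcal C+z)\le\psi(x,z)\Theta_x(\mathcal C),\qquad\mathbb E\Theta_x^a\lesssim1\quad(0\le a<d).\tag{A.7}
$$

### A.4. Moments of the residuals

**Lemma A.7 (good samples).** *Let $(q,\kappa)=(1,0)$, or let $d\ge2$ and $(q,\kappa)=(9/8,11/8)$. There is a function $g\ge0$ with $\int g\,d\nu\lesssim\int|e|^{2q}d\nu$ such that, for every tame $Z$ and every site $x$,*
$$
\mathbb E\big[\mathbf 1_{G_2}Z\,\Theta_x^\kappa\,|r_{\mathcal C}(x)|^{2q}\big]\lesssim g(x).
$$
*The constant also depends on the moment bounds of $Z$.*

*Proof.* Take
$$
g(x)=|e_x|^{2q}+\int_{z\ne x}H(x,z)\psi(x,z)^\kappa|e_z|^{2q}\,d\nu(z).
$$
Its integral is controlled by (A.1) and (A.3).

We may assume $x\notin\mathcal C$. We have $\mathbf y=\mathbf e+K\mathbf e/\lambda+V\boldsymbol\beta$ for some $\boldsymbol\beta$, with $V^\top\mathbf e=0$. On $G_2$ all sampled sites are removable, so interpolating each term gives
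$$
r_{\mathcal C}(x)=e_x+\int k_{\mathcal C}(x,z)e_z\,d\nu(z)-\sum_{z\in\mathcal C}e_z\frac{k_{\mathcal C-z}(x,z)}{\sigma_{\mathcal C-z}(z)^2}.
$$
By Lemma A.6, $|k_{\mathcal C}|\le ZH$. By (A.7), $\mathbb E[Z\Theta_x^\kappa]\lesssim1$. Hölder's inequality with respect to $H\,d\nu$ therefore shows that the first two terms contribute $O(g(x))$.

By Lemma A.6 for $\mathcal C-z$ and Hölder's inequality, the absolute value of the last sum, raised to the power $2q$, is at most
$$
S_x^{2q-1}\sum_{z\in\mathcal C}H(x,z)\,|e_z|^{2q}\,Z(\mathcal C-z)\,\sigma_{\mathcal C-z}(z)^{-2q}.
$$
The insertion formula supplies a factor $\sigma_{\mathcal C}(z)^2$. By (A.7), the contribution of this term is at most a constant times
$$
\int_{z\ne x}H(x,z)\psi(x,z)^\kappa|e_z|^{2q}\ \mathbb E\big[Z\,\Theta_x^\kappa\,\Theta_z^{2q-2}\big]\,d\nu(z).
$$
The expectation is bounded by Hölder's inequality, because $\kappa+2q-2<d$ in both cases. ∎

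**Lemma A.8 (bad samples).** *For every fixed $a$, we have $\mathbb E\big[\mathbf 1_{G_4^c}\int r_{\mathcal C}^2\,d\nu\big]\lesssim L^{-a}\|e\|^2$. The same bound holds for $\mathbb E[\mathbf 1_{G_4^c}W^2]$.*

*Proof.* By (2.2) and orthogonality,
$$
\frac{r_{\mathcal C}(x)^2}{\sigma_{\mathcal C}(x)^2}=J(\hat f_{\mathcal C+x})-J(\hat f_{\mathcal C})\le J(\hat f_{\mathcal C+x}).
$$
By the insertion formula, the first expectation is thus at most $\mathbb E[\mathbf 1_{G_5^c}|\mathcal C|\,J(\hat f_{\mathcal C})]$.

The Euler equation of the smoothing spline is $\langle\hat f_\gamma,v\rangle=\int ev\,d\nu$. Take $v=\hat f_\gamma-Q$, where the polynomial $Q$ is chosen so that $|v|\lesssim L^{m-d/2}J(\hat f_\gamma)^{1/2}$ on $\overline\Omega$. This gives $J(\hat f_\gamma)\lesssim L^{2m}\|e\|^2$.

The Lagrange function of a removable site $z$ has energy $\sigma_{\mathcal C-z}(z)^{-2}$. The other Lagrange functions are polynomials. Interpolating $P\mathbf y$ and $\mathbf e$ separately, we get
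$$
J(\hat f_{\mathcal C})\le2J(\hat f_\gamma)+2|\mathcal C|{\sum_{z\in\mathcal C}}'\frac{e_z^2}{\sigma_{\mathcal C-z}(z)^2}.
$$
One more insertion bounds the expectation by a constant times $L^{2m}\,\mathbb E[\mathbf 1_{G_5^c}(1+|\mathcal C|)^2]\,\|e\|^2$, which is $O(L^{-a}\|e\|^2)$. Finally, $W^2\le L^d\int r_{\mathcal C}^2\,d\nu$. ∎

### A.5. Proof of Theorem 4.1

We must show that $\mathbb EW^2\lesssim\|e\|^2$. Let $F=W$ on $G_4$, and $F=0$ on all other subsets. Since $\mathbb EW=0$,
$$
\mathbb EW^2\le\operatorname{Var}F+2\,\mathbb E[\mathbf 1_{G_4^c}W^2].
$$
The increment $F(\mathcal C+z)-F(\mathcal C)$ vanishes unless $\mathcal C+z\in G_4$. In that case $\mathcal C\in G_3$, so $\sigma_{\mathcal C}\lesssim L^m$, and the increment equals $W(\mathcal C+z)-W(\mathcal C)+\mathbf 1_{G_4^c}(\mathcal C)W(\mathcal C)$. Lemma A.1, the insertion formula and (A.4) give
$$
\operatorname{Var}F\lesssim\mathbb E\Big[\mathbf 1_{G_3}\int b_{\mathcal C}^2\,r_{\mathcal C}^2\,d\nu\Big]+L^{2m+d}\,\mathbb E[\mathbf 1_{G_4^c}W^2].
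$$
Both terms are $O(\|e\|^2)$, by Lemmas A.6, A.7 and A.8. ∎

### A.6. Proof of Theorem 4.3

Let $q=9/8$ and $\kappa=3q-2=11/8$. Scale $\mathbf y$ so that $\mathbb EW^2=1$. By Theorem 4.1, $\|e\|\asymp1$, and hence $\mathcal L\asymp\int|e|^{2q}d\nu$. Hölder's inequality gives $\mathcal L\gtrsim L^{-d/8}$, so errors of order $L^{-d}$ are $O(\mathcal L)$. We may assume $\mathcal L\le1$, since both claims are otherwise trivial.

The rescaled variance estimator is
$$
Y=\tau^2\hat v={\sum_{x\in\mathcal C}}'\xi_{\mathcal C-x}(x),\qquad\xi_{\mathcal C}=\frac{b_{\mathcal C}\,r_{\mathcal C}^2}{\sigma_{\mathcal C}^3}.
$$
Let $F=Y$ on $G_4$, and $F=0$ elsewhere.

**Step 1: concentration of $F$.** The insertion formula, (A.7) and Lemma A.7 give, for every tame $Z$,
$$
\mathbb E\Big[\mathbf 1_{G_3}Z\sum_{x\in\mathcal C}|\xi_{\mathcal C-x}(x)|^q\Big]\le\mathbb E\int\mathbf 1_{G_2}Z\,|r_{\mathcal C}|^{2q}\sigma_{\mathcal C}^{-\kappa}\,d\nu\lesssim\mathcal L.\tag{A.8}
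$$
Put $\zeta_{\mathcal C}(x,z)=\xi_{\mathcal C+z}(x)-\xi_{\mathcal C}(x)$. Deleting a point changes $F$ only if $\mathcal C\in G_4$, and then
$$
F(\mathcal C)-F(\mathcal C-z)=\xi_{\mathcal C-z}(z)+(\mathbf 1_{G_4^c}Y)(\mathcal C-z)+\sum_{x\in\mathcal C-z}\zeta_{\mathcal C-x-z}(x,z).
$$
We bound the contribution of each term to the right side of Lemma A.1.

The first is $O(\mathcal L)$ by (A.8). After an insertion, the second is at most a constant times $L^{2m+d}\,\mathbb E[\mathbf 1_{G_3\setminus G_4}|Y|^q]$. This is $O(\mathcal L)$ by Hölder's inequality and (A.8) with $Z=L^{2m+d}|\mathcal C|\mathbf 1_{G_4^c}$.

For the third, Hölder's inequality gives $|\sum_x\zeta|^q\le S_z^{q-1}\sum_xH(x,z)^{1-q}|\zeta|^q$. After two insertions, its contribution is at most
$$
\iint_{x\ne z}H(x,z)^{1-q}\ \mathbb E\big[\mathbf 1_{G_2}Z\,\sigma_x^2\sigma_z^2(1-\rho^2)\,|\zeta_{\mathcal C}(x,z)|^q\big]\,d\nu(x)\,d\nu(z),\tag{A.9}
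$$
where $\sigma_x=\sigma_{\mathcal C}(x)$ and $\rho=\rho_{\mathcal C}(x,z)$. Abbreviate $r_x$ and $b_x$ likewise, and put $a_x=r_x/\sigma_x$, so that $\xi_{\mathcal C}(x)=a_x^2b_x/\sigma_x$. By (2.2), inserting $z$ turns $\sigma_x$, $a_x$ and $b_x$ into
$$
\sigma_x\sqrt{1-\rho^2},\qquad\frac{a_x-\rho a_z}{\sqrt{1-\rho^2}},\qquad\frac{b_x-\rho b_z}{\sqrt{1-\rho^2}} .
$$
Consequently,
$$
|\zeta_{\mathcal C}(x,z)|\lesssim|\rho|\,\big(|b_x|+|b_z|+|b_{\mathcal C+z}(x)|\big)\,\frac{a_x^2+a_z^2}{\sigma_x(1-\rho^2)^{3/2}} .
$$
For $|\rho|\le1/2$, this is the mean value theorem in $\rho$. For $|\rho|>1/2$, bound the two terms of $\zeta$ separately. Lemma A.6 now yields
$$
\sigma_x^2\sigma_z^2(1-\rho^2)|\zeta_{\mathcal C}(x,z)|^q\le Z\,H(x,z)^q\left(\frac{\sigma_z^2\,|r_x|^{2q}}{\sigma_{\mathcal C+z}(x)^\kappa}+\frac{\sigma_z^q\sigma_x^{2-q}\,|r_z|^{2q}}{\sigma_{\mathcal C+x}(z)^\kappa}\right).
$$
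The positive powers of $\sigma$ are absorbed in $Z$. By (A.7) and Lemma A.7, the quantity (A.9) is at most a constant times
$$
\iint_{x\ne z}H(x,z)\psi(x,z)^\kappa\big(g(x)+g(z)\big)\,d\nu(x)\,d\nu(z)\lesssim\mathcal L .
$$
Lemma A.1 therefore gives $\mathbb E|F-\mathbb EF|\lesssim\mathcal L^{8/9}$.

**Step 2: the Stein identity on good samples.** Let $|\phi(u)|\le2+|u|$, and apply (3.1) with $\Phi=\phi(W)$:
$$
\mathbb E[W\phi(W)]=-\mathbb E{\sum_{z\in\mathcal C}}'\alpha_{\mathcal C}(z)\,\phi\big(W(\mathcal C-z)\big).
$$
By insertion, the part of the right side coming from $G_4^c$ is at most $\mathbb E[\mathbf 1_{G_4^c}|\phi(W)|\int|r_{\mathcal C}|\,d\nu]$ in absolute value. This is $O(\mathcal L)$ by Lemma A.8 and the Cauchy–Schwarz inequality. On $G_4$ we use $\sum\alpha_{\mathcal C}(z)=0$. With $\Delta_z=W(\mathcal C)-W(\mathcal C-z)$, we obtain
$$
\mathbb E[W\phi(W)]=\mathbb E\Big[\mathbf 1_{G_4}\sum_{z\in\mathcal C}\alpha_{\mathcal C}(z)\big(\phi(W)-\phi(W-\Delta_z)\big)\Big]+O(\mathcal L).\tag{A.10}
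$$
Since $\sum\alpha_{\mathcal C}(z)\Delta_z=Y$, the choice $\phi(u)=u$ gives $\mathbb EF=1+O(\mathcal L)$. By Step 1, $\mathbb E|F-1|\lesssim\mathcal L^{8/9}$. Markov's inequality and $\Pr(G_4^c)\lesssim\mathcal L$ prove the bound on $\hat v$.

**Step 3: normal approximation.** Let $\phi$ be as in Lemma A.2. Then
$$
|\phi(W)-\phi(W-\Delta_z)-\Delta_z\phi'(W)|\le4\min(|\Delta_z|,\Delta_z^2)\le4|\Delta_z|^{5/4}.
$$
By insertion, (A.4) and Lemma A.7, and because $5/4\le\kappa$,
$$
\mathbb E\Big[\mathbf 1_{G_4}\sum_{z\in\mathcal C}|\alpha_{\mathcal C}(z)|\,|\Delta_z|^{5/4}\Big]\le\mathbb E\int\mathbf 1_{G_3}Z\,|r_{\mathcal C}|^{9/4}\sigma_{\mathcal C}^{-5/4}\,d\nu\lesssim\mathcal L .
$$
Hence (A.10) gives
$$
\big|\mathbb E[\phi'(W)-W\phi(W)]\big|\le2\,\mathbb E|1-F|+O(\mathcal L)\lesssim\mathcal L^{8/9}.
$$
Lemma A.2 yields the Wasserstein bound. The last assertion of the theorem follows from Slutsky's lemma. ∎
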